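# Sharp Fourier sampling rates for stable recovery of jointly sparse signals with a well spread row subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times N$ matrix of rank $r$ with $k$ nonzero rows is to be recovered from Fourier samples of its columns, after its row subspace has been found from common measurements. About $2rk$ further samples are known to allow unique identification, but existing noise-stable guarantees multiply $rk$ by logarithmic factors. We show that the logarithms need not multiply the rank. For a row subspace of coherence $\mu$ and kurtosis $\kappa$, put $r_*=(1+O(\epsilon))\mu r+O_\epsilon(\kappa\log^{16}(nN))$. With high probability, a random pattern of about $2r_*k$ samples stably identifies every such matrix with that subspace, and joint sparsity minimization recovers all of them from about $4r_*k$ samples. For $k\ge1/\epsilon$, a polynomial time algorithm recovers any fixed matrix from $(1+O(\epsilon))r_*k$ samples in Gaussian noise. Noise is amplified by $O(1/\epsilon)$ in each case. If the subspace is well spread, meaning $\mu\to1$ and $\kappa\log^{16}(nN)=o(r)$, these counts are $2rk$, $4rk$ and $rk$ up to a factor $1+O(\epsilon)$. The first and last are optimal. In the same regime, patterns built from full rank clusters of frames need order $rk\log(n/k)$ samples for stable identification.

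*Index terms:* Low rank, joint sparsity, Fourier sampling, restricted eigenvalues, dynamic imaging.

## I. INTRODUCTION

Dynamic MRI acquires only a few Fourier coefficients of each image in a series. Reconstruction is possible because the matrix whose columns are the images has low rank and, in a suitable representation, few nonzero rows. A widely used method has two steps [2], [3]. Navigator samples, common to all frames, reveal the row subspace. The spatial coefficients are then found by sparse recovery.

Biswas, Dasgupta, Mudumbai and Jacob [1] gave sufficient sampling conditions for this method. They divide the frames into clusters of full rank $r$ and measure all frames of a cluster alike. A spark condition then gives uniqueness from $r(2k+N-r)$ samples, of which about $2rk$ serve the second step. Their guarantee for convex recovery needs a restricted isometry property, and they leave robustness to future work.

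This paper asks whether the algebraic count $2rk$ survives noise when only Fourier samples are available. For full rank clusters it does not, since they need order $rk\log(n/k)$ samples. We instead acquire many more frequencies, each in a small random set of frames. In the regime of interest these sets have far fewer than $r$ elements, so no frequency can be resolved on its own.

Our main result is that the resulting map $\mathcal A$, with $M$ samples on average, satisfies with high probability
$$\|\mathcal AP\|_2\ge(1-2\epsilon)\sqrt M\,\|P\|_F-\sqrt{r_*}\,\|P\|_{2,1}\qquad\text{for all }P\in\mathbb C^{n\times r}.$$
For well spread row subspaces, $r_*=(1+O(\epsilon))r$. Up to $\epsilon$, this is the bound that Gordon's theorem [4] gives for a dense Gaussian map, every measurement of which mixes all frames. The three sampling rates in the abstract are derived from it.

We next compare this with earlier work. Restricted isometry bounds for sampled Fourier matrices were obtained in [5], [6]. Recently they were improved to $O(s\log(2s)\log(2en/s))$ rows at sparsity $s$ [7], which matches a lower bound for random Walsh sampling [8]. The extensions to structured sparsity in [9], [10] also have logarithmic factors in the leading term. The additive count $O(rk+k\log(n/k))$ is known for dense subgaussian maps [11], and precise thresholds are known for Gaussian maps [12]. We know of no earlier guarantee for Fourier samples that is uniform over supports and has a leading term $O(rk)$, even with an unspecified constant.

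Inequalities of the displayed form appear in [13], [14]. On one fixed support the sharp constant is the Bai–Yin edge [15], and general tools for such fixed-subspace problems are given in [16], [17]. Their tail probabilities are too weak for a union bound over all supports of a Fourier system. We replace that union bound by an induction over sets of frequencies, which loses almost nothing at each scale.

Several ingredients are borrowed. The splitting in Lemma 1 is modeled on the creation and annihilation operators of free probability [18], and its trace estimate follows the matrix Poincaré method [19]. We also use spectral sparsification [20], [21], the entropy method [22], and convex recovery with partly known support [23].

Our powers of $\log(nN)$ and $1/\epsilon$ are large, so the results are asymptotic and give no useful numbers at clinical sizes. Sparsity is taken in the pixel basis. For temporally bandlimited subspaces, $\kappa$ is of order $r$ and our bounds give no improvement.

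## II. PRELIMINARIES AND OBJECTIVE

Write $X=[x_1\ \cdots\ x_N]\in\mathbb C^{n\times N}$. For a matrix $P$, let $P_j$ be its $j$th row, $P_T$ its restriction to the rows in $T$, and $\|P\|_{2,1}=\sum_j\|P_j\|_2$. Let $\Psi\in\mathbb C^{n\times n}$ have entries of modulus one, with $\Psi^*\Psi=nI$. The discrete Fourier matrix in any dimension is an example. A *Fourier sample* is a number $fx_i$, where the *frequency* $f$ is a row of $\Psi$.

Throughout, $C,C_0,C_1$ are absolute constants, and $C$ may change between occurrences. We fix
$$0<\epsilon,\delta\le\tfrac1{20},\qquad \ell=\log\frac{nN}{\epsilon\delta}.$$

### A. Signal model and assumptions

**Standing Assumption:** The matrix $X$ has rank $r$ and is jointly $k$-sparse, that is, at most $k$ of its rows are nonzero. Write
$$X=PQ,\qquad Q=[q_1\ \cdots\ q_N]\in\mathbb C^{r\times N},\qquad QQ^*=NI .$$
A *coherence* bound $\mu$ and a *kurtosis* bound $\kappa\le\mu r$ are known, such that
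$$\max_i\|q_i\|_2^2\le\mu r,\qquad \frac1N\sum_{i=1}^N|v^*q_i|^4\le\kappa\|v\|_2^4\quad(v\in\mathbb C^r).\tag{1}$$

Every subspace admits such bounds, and they do not depend on the choice of $Q$. Necessarily $\mu,\kappa\ge1$. The matrix $P$ has the same row support as $X$, and $\|X\|_F=\sqrt N\|P\|_F$. For sufficiently large $C_0$, and then $C_1$, define
$$d_0=C_0\kappa\epsilon^{-17}\ell^{12},\qquad r_*=(1+10\epsilon)\mu r+C_1\kappa\epsilon^{-20}\ell^{16}.\tag{2}$$

We call a sequence of subspaces *well spread* if
$$\mu\to1,\qquad \kappa\log^{16}(nN)/r\to0 .\tag{3}$$
For fixed $\epsilon,\delta$, eventually $r_*\le(1+11\epsilon)r$.

For example, let $Q_{ai}=e^{2\pi\mathrm i\,t_ai/N}$ with distinct $t_a\in\mathbb Z_N$. Suppose that each nonzero residue has at most $g$ representations as $t_a-t_b$. Then $\mu=1$, and Parseval's identity and Cauchy–Schwarz bound the kurtosis by $1+g$. Sidon sets have $g=1$ and exist for $r$ up to order $\sqrt N$. They satisfy (3) once $r\gg\log^{16}(nN)$.

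### B. Two-step recovery scheme

Step 1 estimates the row subspace from navigators $\Phi X$, where $\Phi$ consists of rows of $\Psi$. Step 2 uses the following pattern, with an integer $1\le L\le nN$ and a number $0<d\le N$.

1. Draw rows $f_1,\dots,f_L$ of $\Psi$ independently and uniformly. They form a matrix $F$.
2. Draw independent Bernoulli variables $\xi_{li}$ of mean $p=d/N$. Acquire $f_lx_i$ whenever $\xi_{li}=1$.

The measurement map and the expected number of samples are
$$\mathcal AP=(f_lPq_i)_{\xi_{li}=1},\qquad M=dL .$$
By Bernstein's inequality, with probability at least $1-\delta$ there are at most $(1+\epsilon)M+\ell/\epsilon$ samples in total, and at most $(1+\epsilon)M/N+\ell/\epsilon$ in each frame. The frames do not have to be partitioned to suit the data.

### C. Recovery algorithms

Given $y=\mathcal AP+e$, a noise bound $\nu$, and a set $T$ of rows, let
$$\hat P(T)\in\arg\min_{P'}\ \sum_{j\notin T}\|P'_j\|_2\quad\text{subject to}\quad\|\mathcal AP'-y\|_2\le\nu .\tag{4}$$
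For $T=\emptyset$ this is the constrained form of the program in [1], with the identity as sparsifying transform.

Our second algorithm also uses *probes*. A probe is an additional noisy sample $y'=fx_i+e'$, with $f$ and $i$ independent and uniform. All probe locations can be drawn before acquisition. Put
$$b=\lfloor\epsilon k\rfloor,\qquad m=\lceil1400\,\epsilon^{-2}k\sqrt{\kappa\mu r}\,\rceil .$$
Start with $T=\emptyset$ and repeat the following $\lfloor k/b\rfloor$ times.

1. Compute $\hat P=\hat P(T)$.
2. Let $G$ be $\hat P$ plus the average of $(y'-f\hat Pq_i)f^*q_i^*$ over $m$ unused probes. Form $G'$ likewise from $m$ others. The score of row $j$ is the median of $\operatorname{Re}\langle G_j,G_j'\rangle$ over $2\lceil8\ell\rceil+1$ independent repetitions.
3. Add to $T$ the $b$ rows outside $T$ with the highest scores.

The output is $\hat P(T)$ for the final $T$. The computation consists of $O(1/\epsilon)$ second order cone programs and elementary operations.

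## III. SUFFICIENT CONDITIONS FOR STABLE SUBSPACE ESTIMATION (STEP 1)

Without noise, Step 1 succeeds whenever $\operatorname{rank}(\Phi X)=r$. Given a support on which $\Phi$ has rank $r$, this holds for almost every $X$, so $r$ navigators can suffice [1]. Here is a stable version.

Let $U\in\mathbb C^{n\times r}$ be an orthonormal basis of the column space of $X$. Let $\mu_U,\kappa_U$ be bounds as in (1) for the $r\times n$ matrix $(\Psi U)^*$.

*Theorem III.1.* Include each row of $\Psi$ in $\Phi$ independently with probability $t/n$, where
$$t=\min\{n,\ (1+8\epsilon)\mu_Ur+C_0\kappa_U\epsilon^{-17}\ell^{12}\}.$$
With probability at least $1-\delta$, the following holds for every noise matrix $E$. If $\Pi$ projects onto $r$ leading right singular vectors of $\Phi X+E$, then
$$\|X-X\Pi\|_F\le\frac{\|E\|_F}{\epsilon\sqrt t}.$$

All proofs are in Appendix A.

## IV. SUFFICIENT CONDITIONS FOR STABLE SUBSPACE AWARE RECOVERY (STEP 2)

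A frequency $f$ observed on a full rank cluster determines the whole vector $fP$. Our basic estimate shows how much is retained when it is observed on a much smaller set of frames. The frequencies may be deterministic.

*Theorem IV.1.* Let $Q$ satisfy $QQ^*=NI$ and (1). Let $F\in\mathbb C^{L\times n}$, $L\le nN$, be any matrix with entries of modulus at most one. Suppose that $\min\{N,d_0\}\le d\le N$. With probability at least $1-\delta$ over the $\xi_{li}$,
$$\|\mathcal AP\|_2\ge(1-\epsilon)\sqrt d\,\|FP\|_F-\sqrt{\mu r}\,\|P\|_{2,1}\qquad\text{for all }P\in\mathbb C^{n\times r}.\tag{5}$$

### A. Guarantees for all matrices with a given subspace

Let $\sigma_k(P)$ be the sum of the row norms of $P$ after its $k$ largest rows have been removed.

*Theorem IV.2.* Let $Q$ satisfy $QQ^*=NI$ and (1). Use the pattern of Section II-B with $d=\min\{N,d_0\}$. With probability at least $1-2\delta$,
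$$\|\mathcal AW\|_2\ge(1-2\epsilon)\sqrt M\,\|W\|_F-(1-3\epsilon)\sqrt{r_*}\,\|W\|_{2,1}\qquad\text{for all }W\in\mathbb C^{n\times r}.\tag{6}$$
On this event the following hold.

(a) If $M\ge2r_*k$, then all jointly $k$-sparse $P,P'$ satisfy
$$\|\mathcal A(P-P')\|_2\ge\epsilon\sqrt M\,\|P-P'\|_F .$$

(b) If $M\ge4r_*k$, then for every $P$ and every $e$ with $\|e\|_2\le\nu$,
$$\|\hat P(\emptyset)-P\|_F\le\frac1\epsilon\left(\frac{\sigma_k(P)}{\sqrt k}+\frac{2\nu}{\sqrt M}\right).$$

Under (a), any jointly $k$-sparse matrix that fits the data to within the noise bound is within $2\nu/(\epsilon\sqrt M)$ of the truth. We do not give an efficient way to find one.

The theorem also applies when $Q$ is estimated from noisy navigators that are independent of the pattern, provided (1) holds for the estimate. The target is then the jointly $k$-sparse matrix $X\Pi$, and the samples of $X-X\Pi$ become part of $e$. Their expected energy is $(M/N)\|X-X\Pi\|_F^2$, which Theorem III.1 controls.

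### B. Efficient recovery of a fixed matrix

*Theorem IV.3.* Fix $X$ satisfying the standing assumption, with $k\ge1/\epsilon$ and $Q$ known. Use the pattern of Theorem IV.2 with $M\ge(1+4\epsilon)r_*k$. Suppose that all samples and probes carry independent circular complex Gaussian noise of known variance $\sigma^2\ge0$, and set $\nu=2\sigma\sqrt M$.

Then the second algorithm of Section II-C uses at most $\epsilon r_*k$ probes. With probability at least $1-4\delta$, its output satisfies
$$\|\hat P-P\|_F\le6\sigma/\epsilon .$$

No lower bound on the nonzero rows or singular values of $X$ is needed. Recovery is exact when $\sigma=0$.

### C. Total number of measurements

Assume (3), and suppose that Step 1 succeeds with $r$ navigators. Taking $v$ to be the longest $q_i$ in (1) gives $\kappa\ge r^2/N$, so $r=o(N)$. Up to a factor $1+O(\epsilon)$, Theorem IV.2(a) therefore uses $r(2k+N-r)$ samples in total. This is the noiseless count of [1]. To the same accuracy, Theorem IV.3 uses $r(k+N-r)$ samples, the number of degrees of freedom of $X$.

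## V. NECESSARY CONDITIONS ON THE SAMPLING PATTERN

Fewer than $rk$ linear measurements cannot determine $P$ even on a known support. The leading constant of Theorem IV.3 is thus optimal under (3). The next result treats guarantees for all supports.

*Theorem V.1.* Let $n\ge8k$, and let $Q$ satisfy $QQ^*=NI$ and (1). Let $\mathcal A$ be given by any list of $M\ge1$ Fourier samples. Suppose that, for some $\lambda>0$,
$$\|\mathcal A(P-P')\|_2\ge\lambda\sqrt M\,\|P-P'\|_F$$
for all jointly $k$-sparse $P,P'$. Put
$$\Theta=\frac{k\log(n/4k)}{4\log(1+2\sqrt\mu/\lambda)} .$$

(a) $M\ge2rk$.

(b) If every frequency used is acquired in at least $r$ frames, then $M\ge r\Theta$.

(c) If $Q=\sqrt g\,I_g\otimes Q_0$ for an integer $g$, then $M\ge g\Theta$, whatever the pattern.

Part (b) covers every Fourier pattern made of full rank clusters. For bounded $\mu$ and $M=O(rk)$, the amplification $1/\lambda$ of such a pattern grows as a power of $n/k$. Under (3), Theorem IV.2 keeps it bounded.

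Part (c) shows that a logarithmic term proportional to $\kappa$ cannot be dropped from (2). If $Q_0$ comes from a Sidon set, then $Q$ has $\mu=1$ and kurtosis at most $2g$. Yet for fixed $\lambda$ it needs order $gk\log(n/k)$ samples.

## VI. CONCLUSION

For well spread row subspaces, the algebraic sample count of two-step recovery can be attained stably with Fourier samples. A fixed matrix can be recovered efficiently near its number of degrees of freedom. When $k\ll n$, stability over all supports at these rates requires giving up full rank clusters. It remains open to find the correct power of the logarithm in (2), and to decide whether efficient recovery of all matrices is possible between $2rk$ and $4rk$ samples.

## VII. APPENDIX A: PROOFS

### A. Proof of Theorem III.1

We first show that $\sigma_{\min}(\Phi U)\ge2\epsilon\sqrt t$. This is clear if $t=n$. Otherwise apply Theorem IV.1 with $F=[1]$, $Q=(\Psi U)^*$ and $d=t$. It gives $\sigma_{\min}(\Phi U)\ge(1-\epsilon)\sqrt t-\sqrt{\mu_Ur}$ with probability at least $1-\delta$. The claim follows from
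$$(1-3\epsilon)^2(1+8\epsilon)\ge1\qquad(0<\epsilon\le1/20).\tag{7}$$

By the Eckart–Young theorem, $\|(\Phi X+E)(I-\Pi)\|_F\le\|E\|_F$. Hence $\|\Phi X(I-\Pi)\|_F\le2\|E\|_F$. The columns of $X(I-\Pi)$ lie in the range of $U$, which gives the result. $\square$

### B. Proof of Theorem IV.1

We use two published results.

*Sparsification* ([21], extending [20]). Let $B_1,\dots,B_n$ be positive semidefinite $g\times g$ matrices and $0<\eta<1$. There are weights $y_j\ge0$, at most $Cg/\eta^2$ of them nonzero, with
$$\sum_jB_j\preceq\sum_jy_jB_j\preceq(1+\eta)\sum_jB_j .$$
The complex case follows by passing to real matrices of size $2g$.

*Concentration* ([22, Corollary 3]). Let $Z$ be a function of independent variables, and obtain $Z^{(x)}$ by resampling variable $x$. Let $\mathbb E'$ average over the resampling only. If always $\sum_x\mathbb E'(Z-Z^{(x)})_+^2\le v$, then
$$\Pr[Z>\mathbb EZ+u]\le e^{-u^2/(4v)}\qquad(u>0).\tag{8}$$

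The first lemma treats one fixed subspace. The extra vector $z$ is what will allow it to be iterated.

*Lemma 1.* Let $z$ and $u_x$, $x\in\mathcal X$, be finitely many vectors of norm at most one in $\mathbb C^D$. Let the $\xi_x$ be independent Bernoulli variables of mean $p\in(0,1)$. Suppose that for every unit vector $g$,
$$p\sum_x|u_x^*g|^2\le B,\qquad p\sum_x|u_x^*g|^3\le\beta .$$
Let $\tau>0$, $0<\eta<1$ and $s_0=(2/\eta)\log(4D/\eta)$, and assume
$$\beta(1+\tau^2Bs_0^2)\le\eta^2/32 .\tag{9}$$
Then, with probability at least $1-\eta/4$,
$$S:=I-zz^*+\sum_x\Big(\tau\xi_x-\frac{\tau p}{1+\tau}\Big)u_xu_x^*\succeq-\eta I .$$

*Proof.* Let $g$ be any $\mathbb C^D$-valued function of $\xi$. Expand $g=\sum_{\alpha\subseteq\mathcal X}g_\alpha\phi_\alpha$ in the orthonormal basis
$$\phi_\alpha=\prod_{x\in\alpha}\frac{\xi_x-p}{\sqrt{p(1-p)}} .$$
Conditioning on $\xi_x=1$ gives
$$\mathbb E\,\xi_x|u_x^*g|^2=\sum_{\alpha\not\ni x}\Big|\sqrt p\,u_x^*g_\alpha+\sqrt{1-p}\,u_x^*g_{\alpha\cup\{x\}}\Big|^2 .\tag{10}$$

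Put $a=\eta/8$. Let $\chi_{x\alpha}=1$ if
$$\sum_{y\in\alpha\setminus\{x\}}|u_x^*u_y|+\sqrt{|\alpha\setminus\{x\}|+1}\;|u_x^*z|\le a,$$
and let $\chi_{x\alpha}=0$ otherwise. Adding $x$ to $\alpha$ does not change $\chi_{x\alpha}$. In (10), discard the terms with $\chi_{x\alpha}=0$. To the others apply
$$\tau|v+w|^2\ge\frac{\tau}{1+\tau}|v|^2-|w|^2 .$$
Sum over $x$ and collect the terms that contain $g_\alpha$. Since $1-p+\tau p/(1+\tau)\le1$, we get
$$\mathbb E\,g^*Sg\ge\sum_\alpha\Big[\|g_\alpha\|^2-|z^*g_\alpha|^2-\sum_{x\in\alpha}\chi_{x\alpha}|u_x^*g_\alpha|^2-p\sum_{x\in\mathcal X}(1-\chi_{x\alpha})|u_x^*g_\alpha|^2\Big].\tag{11}$$

Consider the Gram matrix of $z$ and the vectors $u_x$ with $x\in\alpha$ and $\chi_{x\alpha}=1$. Its diagonal entries are at most one. The off-diagonal part among the $u_x$ has absolute row sums at most $a$. The remaining entries in the row of $z$ are at most $a/\sqrt{|\alpha|}$ each, so this border has norm at most $a$. The Gram matrix therefore has norm at most $1+2a$. It follows that the first three terms in the bracket sum to at least $-2a\|g_\alpha\|^2$.

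For the last term, use
$$1-\chi_{x\alpha}\le\frac1a\Big(\sum_{y\in\alpha}|u_x^*u_y|+(|\alpha|+1)|u_x^*z|\Big).$$
Hölder's inequality gives $p\sum_x|u_x^*w|\,|u_x^*g_\alpha|^2\le\beta\|g_\alpha\|^2$ whenever $\|w\|\le1$. Thus
$$-\mathbb E\,g^*Sg\le\Big(2a+\frac\beta a\Big)\mathbb E\|g\|^2+\frac{2\beta}a\,\mathcal D(g),\tag{12}$$
where
$$\mathcal D(g)=\sum_\alpha|\alpha|\,\|g_\alpha\|^2=p(1-p)\sum_x\mathbb E\big\|g|_{\xi_x=1}-g|_{\xi_x=0}\big\|^2 .$$

We apply (12) to each column of $e^{-sS/2}$ and add the results. Write $\varphi(s)=\mathbb E\operatorname{tr}e^{-sS}$. The left sides add up to $\varphi'(s)$, and the terms $\mathbb E\|g\|^2$ add up to $\varphi(s)$.

To bound the terms $\mathcal D$, fix $x$. Let $S_0$ and $S_1=S_0+\tau u_xu_x^*$ be the values of $S$ at $\xi_x=0$ and $\xi_x=1$. Expand in eigenvectors of $S_1$ on the left and of $S_0$ on the right, and use $(e^v-e^w)^2\le(v-w)^2(e^{2v}+e^{2w})/2$. This yields
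$$\|e^{-sS_1/2}-e^{-sS_0/2}\|_F^2\le\frac{s^2}8\operatorname{tr}\big[(S_1-S_0)^2(e^{-sS_0}+e^{-sS_1})\big]\le\frac{s^2\tau^2}4\,u_x^*e^{-sS_0}u_x .$$
The last step uses $u_x^*e^{-sS_1}u_x\le u_x^*e^{-sS_0}u_x$. This holds because $\theta\mapsto\operatorname{tr}e^{-s(S_0+\theta u_xu_x^*)}$ is convex, and so has a nondecreasing derivative.

Also $(1-p)\,\mathbb E\,u_x^*e^{-sS_0}u_x\le\mathbb E\,u_x^*e^{-sS}u_x$, and $p\sum_xu_xu_x^*\preceq BI$. The terms $\mathcal D$ therefore add up to at most $s^2\tau^2B\varphi(s)/4$. For $0\le s\le s_0$, (9) and (12) now give
$$\frac{\varphi'(s)}{\varphi(s)}\le2a+\frac\beta a\Big(1+\frac{\tau^2Bs^2}2\Big)\le\frac\eta2 .$$
Hence $\Pr[\lambda_{\min}(S)<-\eta]\le e^{-s_0\eta}\varphi(s_0)\le De^{-s_0\eta/2}=\eta/4$. $\square$

For a probability vector $w$ on $\{1,\dots,n\}$, let $V_w$ be the space of $n\times r$ matrices whose rows vanish outside the support of $w$. On $V_w$ put
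$$\|P\|_w^2=\sum_{j:\,w_j>0}\|P_j\|_2^2/w_j .$$
By Cauchy–Schwarz, $\|P\|_{2,1}\le\|P\|_w$. The second lemma shows that on $g$ frequencies, a short list of these Hilbert norms can replace $\|\cdot\|_{2,1}$.

*Lemma 2.* For $g\ge1$ and $0<\eta<1$ there is a set $\mathcal W_g$ of probability vectors, with $\log|\mathcal W_g|\le Cg\eta^{-3}\log(n+1)$, that has the following property. For every matrix $G$ with $n$ columns and at most $g$ rows, and every $P$, there are $w\in\mathcal W_g$ and $\tilde P\in V_w$ with
$$G\tilde P=GP,\qquad\|\tilde P\|_w^2\le(1+\eta)\|P\|_{2,1}^2 .$$

*Proof.* We may assume $\|P\|_{2,1}=1$. Append a row of ones to $G$. Put $a_j=\|P_j\|_2$ and $K(a)=G\operatorname{diag}(a)G^*$. Sparsification gives $b\ge0$, with at most $h=Cg/\eta^2$ nonzero entries, such that
$$K(a)\preceq K(b)\preceq(1+\eta/2)K(a).$$
The diagonal entry of the appended row shows that $\sum_jb_j\le1+\eta/2$.

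Round each nonzero $b_j$ up to a multiple of $\eta/(2h)$. The sum is then at most $1+\eta$. Normalizing gives a probability vector $w$ with $K(a)\preceq(1+\eta)K(w)$. This $w$ is the empirical distribution of a list of at most $4h/\eta$ indices. Let $\mathcal W_g$ consist of all such distributions.

The matrix inequality provides an $R$ with $\|R\|^2\le1+\eta$ and $G\operatorname{diag}(a)^{1/2}=G\operatorname{diag}(w)^{1/2}R$. Write $P=\operatorname{diag}(a)^{1/2}Y$ with $\|Y\|_F=1$, and take $\tilde P=\operatorname{diag}(w)^{1/2}RY$. $\square$

*Proof of the theorem.* If $d=N$, then $\|\mathcal AP\|_2=\sqrt d\,\|FP\|_F$. So assume $d_0\le d<N$. It suffices to prove (5) with $1-3\epsilon$ in place of $1-\epsilon$ when $1/\epsilon$ is an integer. The stated form then follows on replacing $\epsilon$ by $1/\lceil3/\epsilon\rceil$ and enlarging $C_0$.

**1) The induction statement.** Fix $c_0\in\{\epsilon,2\epsilon,\dots,1-\epsilon\}$ and set
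$$\tau=\frac{c_0}{1-c_0},\quad c=(1-\epsilon)c_0,\quad\gamma=\frac{\epsilon c_0}2,\quad\rho=\mu r,\quad\eta=\frac\epsilon{6\ell},\quad\theta_j=(1+\eta)^{3j}.$$
Let $J=\lfloor\log_2L\rfloor+1$. Then $J\le2\ell$, so $\theta_J\le e^\epsilon$.

For a pair $x=(l,i)$, write $x(P)=f_lPq_i$. Put $\|P\|_\infty=\max_x|x(P)|$, where the maximum is over all pairs, sampled or not. For $\Gamma\subseteq\{1,\dots,L\}$ define
$$E_\Gamma(P)=\sum_{l\in\Gamma}\sum_i\xi_{li}|f_lPq_i|^2,\qquad\bar E_\Gamma(P)=\mathbb E\,E_\Gamma(P)=d\sum_{l\in\Gamma}\|f_lP\|_2^2 .$$
The kurtosis bound in (1) gives
$$p\sum_{l\in\Gamma}\sum_i|f_lPq_i|^4\le\frac\kappa d\sum_{l\in\Gamma}\bar E_{\{l\}}(P)^2 .\tag{13}$$

Call $\Gamma$ *$j$-good* if
$$\theta_j\big(\tau E_\Gamma(P)+\rho\|P\|_{2,1}^2\big)\ge c\bar E_\Gamma(P)+\|P\|_\infty^2\qquad\text{for all }P.\tag{14}$$
This event depends only on the $\xi_{li}$ with $l\in\Gamma$. The empty set is $0$-good, since $\|P\|_\infty^2\le\rho\|P\|_{2,1}^2$. We will show that, with high probability, every $\Gamma$ with $|\Gamma|<2^j$ is $j$-good, for all $j\le J$.

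**2) Configurations.** A *configuration of level $j\ge1$* consists of

- disjoint sets $\Gamma',\Gamma''$ with $|\Gamma'|=2^{j-1}-1$ and $1\le|\Gamma''|\le2^{j-1}$,
- a pair $z=(l_0,i_0)$,
- a vector $w\in\mathcal W_{2^j}$.

There are at most $\exp(C2^j\eta^{-3}\ell)$ of them. Put $\Gamma=\Gamma'\cup\Gamma''$, and for $P\in V_w$ define
$$\Delta(P)=c\bar E_\Gamma(P)+|z(P)|^2-(1+\eta)\theta_{j-1}\big(\tau E_{\Gamma'}(P)+\rho\|P\|_w^2\big)-\tau E_{\Gamma''}(P).$$
Let $Z$ be the maximum of $\Delta$ over those $P\in V_w$ that satisfy
$$c\bar E_\Gamma(P)+|z(P)|^2\le1,\qquad c\bar E_{\{l\}}(P)\le2^{1-j}\quad(l\in\Gamma'').\tag{15}$$
These constraints are not random. The maximum is attained because of the term $\|P\|_w^2$, and $0\le Z\le1$. The configuration *fails* if $\Gamma'$ is $(j-1)$-good and $Z>\eta/2$.

**3) The mean of $Z$.** Fix a configuration. Condition on the $\xi_{li}$ with $l\in\Gamma'$, and suppose that $\Gamma'$ is $(j-1)$-good. Consider on $V_w$ the Hermitian form
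$$h(P)=\theta_{j-1}\big(\tau E_{\Gamma'}(P)+\rho\|P\|_w^2\big)-c\bar E_{\Gamma'}(P)+\gamma\bar E_{\Gamma''}(P).$$
By (14),
$$h(P)\ge\|P\|_\infty^2+\gamma\bar E_{\Gamma''}(P).\tag{16}$$
Modulo its null space, $h$ defines a Hilbert space of dimension at most $nN$. By (16), every functional $x(\cdot)$ is represented in this space by a vector of norm at most one.

Apply Lemma 1 to $z$ and the pairs $x\in\Gamma''\times\{1,\dots,N\}$. By (13), (16) and Cauchy–Schwarz, we may take
$$B=\gamma^{-1},\qquad\beta=\gamma^{-3/2}\sqrt{\kappa/d}.$$
Both $1/\gamma$ and $\tau/\gamma$ are at most $2\epsilon^{-2}$. Considering $c_0\le1/2$ and $c_0>1/2$ separately gives $\tau^2\gamma^{-5/2}\le C\epsilon^{-9/2}$. Also $s_0\le C\ell^2/\epsilon$. Therefore
$$\beta(1+\tau^2Bs_0^2)\le C\epsilon^{-13/2}\ell^4\sqrt{\kappa/d}\le CC_0^{-1/2}\epsilon^2\ell^{-2},$$
and (9) holds when $C_0$ is large. So, with conditional probability at least $1-\eta/4$,
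$$(1+\eta)h(P)-|z(P)|^2+\tau E_{\Gamma''}(P)-c_0\bar E_{\Gamma''}(P)\ge0\qquad\text{for all }P\in V_w .$$
If the Hilbert space is zero, this holds trivially. Since $c_0-(1+\eta)\gamma\ge c$, the inequality implies $\Delta\le0$ on $V_w$, and hence $Z=0$. The conditional mean of $Z$ is therefore at most $\eta/4$.

**4) The tail of $Z$.** Keep the conditioning, and let $P$ attain $Z$. Resampling one $\xi_x$, with $x\in\Gamma''\times\{1,\dots,N\}$, can lower $Z$ only if the new value is $1$. It then lowers $Z$ by at most $\tau|x(P)|^2$. By (13), (15) and $\tau/c\le2/\epsilon$,
$$\sum_x\mathbb E'(Z-Z^{(x)})_+^2\le\tau^2p\sum_x|x(P)|^4\le\frac{\tau^2\kappa\,2^{1-j}}{c^2d}\le\frac{8\kappa}{\epsilon^2d\,2^j}.$$
By (8), the configuration fails with probability at most
$$\exp\Big(-\frac{2^j\eta^2\epsilon^2d}{512\,\kappa}\Big).$$
For large $C_0$ this outweighs the number of configurations. The probability that some configuration of some level fails is then at most $\sum_{j\ge1}e^{-2^{j+1}\ell}\le\epsilon\delta$.

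**5) The induction.** Suppose that no configuration fails, and that all sets of size less than $2^{j-1}$ are $(j-1)$-good. These sets are also $j$-good. Take $\Gamma$ with $2^{j-1}\le|\Gamma|<2^j$, and any $P$. We may scale $P$ so that the right side of (14) equals one.

Let $z=(l_0,i_0)$ attain $\|P\|_\infty$. Let $\Gamma'$ consist of the $2^{j-1}-1$ indices $l\in\Gamma$ with the largest $\bar E_{\{l\}}(P)$, and put $\Gamma''=\Gamma\setminus\Gamma'$. Then $P$ satisfies the inequalities (15).

Apply Lemma 2 to the rows of $F$ in $\Gamma\cup\{l_0\}$, obtaining $w\in\mathcal W_{2^j}$ and $\tilde P\in V_w$. Since $f_l\tilde P=f_lP$ on these rows, $\tilde P$ also satisfies (15). Thus $\Delta(\tilde P)\le\eta/2$, which gives
$$1-\frac\eta2\le(1+\eta)^2\theta_{j-1}\big(\tau E_\Gamma(P)+\rho\|P\|_{2,1}^2\big).$$
As $(1-\eta/2)^{-1}\le1+\eta$, the set $\Gamma$ is $j$-good.

**6) The choice of $c_0$.** With probability at least $1-\delta$, the set $\{1,\dots,L\}$ is $J$-good for every value of $c_0$ at once. For $P\ne0$, put $a=\|\mathcal AP\|_2$ and $b=\sqrt\rho\,\|P\|_{2,1}$. Dividing (14) by $c_0\theta_J$ gives
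$$\frac{a^2}{1-c_0}+\frac{b^2}{c_0}\ge(1-\epsilon)^2d\,\|FP\|_F^2 .$$
The conditions
$$c_0\ge(1-2\epsilon)\frac b{a+b},\qquad1-c_0\ge(1-2\epsilon)\frac a{a+b}$$
define a subinterval of $[0,1]$ of length $2\epsilon$, so one of our values of $c_0$ meets them. For this value the left side is at most $(a+b)^2/(1-2\epsilon)$. Hence $a+b\ge(1-3\epsilon)\sqrt d\,\|FP\|_F$. $\square$

### C. Proof of Theorem IV.2

We use the scalar restricted isometry theorem ([5], in the form of [24, Theorem 12.32]). If $1\le s\le n$ and $L\ge C\epsilon^{-2}s\ell^4$, then with probability at least $1-\delta$, every $s$-sparse $h$ satisfies
$$\big|\,\|Fh\|_2^2-L\|h\|_2^2\,\big|\le\epsilon L\|h\|_2^2 .$$

Put $s=\lfloor L\epsilon^2/(C\ell^4)\rfloor$ and $\Lambda=8C\epsilon^{-2}\ell^4$. We claim that, with probability at least $1-\delta$,
$$\|Fh\|_2\ge(1-\epsilon)\sqrt L\,\|h\|_2-\sqrt\Lambda\,\|h\|_1\qquad\text{for all }h\in\mathbb C^n.\tag{17}$$
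If $s=0$, the right side is nonpositive. If $s\ge n$, use the theorem at order $n$. Otherwise split $h$ into blocks of $s$ entries in decreasing order of modulus. The Euclidean norms of all blocks after the first sum to at most $\|h\|_1/\sqrt s$. Therefore
$$\|Fh\|_2/\sqrt L\ge(1-\epsilon)\|h\|_2-2\|h\|_1/\sqrt s,$$
and $4L/s\le\Lambda$. This proves (17).

Apply (17) to the columns $h_a$ of $W$. Use Minkowski's inequality, which also gives $(\sum_a\|h_a\|_1^2)^{1/2}\le\|W\|_{2,1}$. Together with (5), this yields
$$\|\mathcal AW\|_2\ge(1-2\epsilon)\sqrt M\,\|W\|_F-\big(\sqrt{\mu r}+\sqrt{d\Lambda}\big)\|W\|_{2,1}.$$
For large $C_1$,
$$(1+8\epsilon)\big(\sqrt{\mu r}+\sqrt{d\Lambda}\big)^2\le(1+8\epsilon)\big[(1+\epsilon)\mu r+(1+\epsilon^{-1})d_0\Lambda\big]\le r_* .$$
Now (7) proves (6). Part (a) follows because $\|W\|_{2,1}\le\sqrt{2k}\,\|W\|_F$ for $W=P-P'$.

For (b) we prove a more general bound. Put $K=M/r_*$. Let $T,T',T''$ partition the rows, with $|T|+4|T'|\le K$, and let $W=\hat P(T)-P$. Since $P$ is feasible in (4),
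$$\|\mathcal AW\|_2\le2\nu,\qquad\|W_{T''}\|_{2,1}\le\|W_{T'}\|_{2,1}+2\|P_{T''}\|_{2,1}.$$
By Cauchy–Schwarz,
$$\|W\|_{2,1}\le\|W_T\|_{2,1}+2\|W_{T'}\|_{2,1}+2\|P_{T''}\|_{2,1}\le\sqrt K\,\|W\|_F+2\|P_{T''}\|_{2,1}.$$
Substituting in (6) gives
$$\epsilon\|W\|_F\le\frac{2\|P_{T''}\|_{2,1}}{\sqrt K}+\frac{2\nu}{\sqrt M}.\tag{18}$$
For (b), take $T=\emptyset$ and let $T'$ index the $k$ largest rows of $P$. $\square$

### D. Proof of Theorem IV.3

There are at most $2/\epsilon$ rounds. For large $C_1$, the number of probes is therefore at most
$$C\epsilon^{-3}\ell k\sqrt{\kappa\mu r}\le\epsilon k\big(\mu r+C^2\epsilon^{-8}\ell^2\kappa\big)\le\epsilon r_*k .$$

If $\sigma>0$, then $\mathbb E\exp(\|e\|_2^2/2\sigma^2)=(1+p)^{LN}\le e^M$. So $\|e\|_2\le\nu$ except with probability $e^{-M}\le\delta$. Assume this event and (6).

At any stage, let $a$ be the $b$th largest row norm of $P$ outside $T$, or zero if fewer than $b$ rows remain. This number never increases. Let $T'$ index the $b$ largest remaining rows, or all of them if there are fewer. Since $|T|\le k$ and $k+4b\le K$, (18) gives
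$$\|\hat P(T)-P\|_F\le\epsilon^{-1}\big(2\sqrt k\,a+4\sigma\big).\tag{19}$$
It suffices to show that $a\le\sigma/\sqrt k$ at the end.

Consider a round with $a>\sigma/\sqrt k$, and condition on everything before it. Put $W=P-\hat P$ and $V=\|W\|_F^2+\sigma^2$. By (19), $V\le37ka^2/\epsilon^2$. One probe contributes the matrix $Y=(fWq_i+e')f^*q_i^*$, whose mean is $W$. For a unit vector $v$, (1) and Cauchy–Schwarz give
$$\mathbb E|Y_jv|^2=\frac1N\sum_i\big(\|Wq_i\|_2^2+\sigma^2\big)|q_i^*v|^2\le\kappa V,\qquad\mathbb E\|Y_j\|_2^2\le\mu rV .$$
The matrices $G$ and $G'$ are independent with mean $P$. Expanding their row inner product into uncorrelated terms gives
$$\mathbb E\big|\langle G_j,G'_j\rangle-\|P_j\|_2^2\big|^2\le2\|P_j\|_2^2\,\frac{\kappa V}m+\frac{\kappa\mu rV^2}{m^2}.$$

By the choice of $m$, $\kappa V/m\le\sqrt{\kappa\mu r}\,V/m\le a^2/37$. By Chebyshev's inequality, the deviation is less than $\tfrac12\max\{\|P_j\|_2^2,a^2\}$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-2\ell}$. Over all rows and rounds, the failure probability is at most $(2n/\epsilon)e^{-2\ell}\le\delta$.

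When the medians are accurate, zero rows score below $a^2/2$, while at least $b$ rows outside $T$ score above $a^2/2$. The round therefore adds $b$ nonzero rows to $T$. If all $\lfloor k/b\rfloor$ rounds are of this kind, fewer than $b$ nonzero rows remain outside $T$, and $a=0$ at the end. Otherwise $a\le\sigma/\sqrt k$ at some round, and hence at the end. $\square$

### E. Proof of Theorem V.1

The map $\mathcal A$ is injective on the matrices supported on any given $2k$ rows. This proves (a).

For a unit vector $v\in\mathbb C^r$, define $B_vh=\mathcal A(hv^*)$. The row of $B_v$ belonging to the sample $(f,i)$ is $(v^*q_i)f$. Every column of $B_v$ thus has squared norm $a_v=\sum_{(f,i)}|v^*q_i|^2$. We claim that
$$a_v\le\mu M\quad\Longrightarrow\quad\operatorname{rank}B_v\ge\Theta .\tag{20}$$

By [24, Lemma 10.12], there are at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Averaging over signs, choose on each subset a vector $h$ with entries $\pm k^{-1/2}$ and $\|B_vh\|_2^2\le\mu M$. These vectors are at mutual distance at least one, so their images are $\lambda\sqrt M$-separated. Comparing volumes in the range of $B_v$ gives
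$$(n/4k)^{k/2}\le(1+2\sqrt\mu/\lambda)^{2\operatorname{rank}B_v},$$
which is (20).

For (b), the $a_v$ sum to at most $\mu rM$ over the $r$ coordinate vectors. So (20) applies to one of them. The rank of $B_v$ is at most the number of distinct frequencies, which is at most $M/r$.

For (c), one of the $g$ blocks of frames receives at most $M/g$ samples. Over the $r/g$ coordinate vectors of that block, the $a_v$ sum to at most $\mu rM/g$. So (20) applies to one of them, and its matrix $B_v$ has at most $M/g$ nonzero rows. $\square$
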